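# Critical solutions of corank one: infinitely many attracting Newton cycles for certain multiplicities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the full-step Newton method for a real analytic system of $p\ge 2$ equations near a solution of corank one and finite multiplicity $m\ge3$. Such a solution is critical, but the 2-regularity assumption of the attraction theory fails there. We prove that if $m$ is even and not a power of two, then, for all quadratic parts of the system outside a closed null set, infinitely many attracting cycles accumulate at the solution. Along a sequence of shrinking balls around the solution, these cycles attract asymptotically at least half of each ball. If $m$ is odd and divides no number $2^k+1$, then, for a nonempty open set of quadratic parts, cycles attract asymptotically the whole of such balls, and the solution has no star-like convergence set of positive measure. The examples include the intersection of a cubic with a conic, and the minimization of a coercive polynomial with a single stationary point. The trapping persists for the Levenberg–Marquardt method with regularization exponent greater than two.

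**Keywords** Newton method · Critical solutions · Irregular singularities · Attracting cycles · Levenberg–Marquardt method

**Mathematics Subject Classification** 65H10 · 90C53 · 37N30

## 1 Introduction

Our subject is the equation
$$\Phi(u)=0, \tag{1}$$
where $\Phi:\mathbb R^p\to\mathbb R^p$, $p\ge2$, is real analytic near a solution $\bar u$ with singular Jacobian. The main results concern the basic Newton method. The estimates are proved for the perturbed Newton method (pNM) of Izmailov, Kurennoy and Solodov [7], in which $u^{k+1}=u^k+v$ and
$$\Phi(u^k)+\big(\Phi'(u^k)+\Omega(u^k)\big)v=\omega(u^k). \tag{2}$$
We require that, for some $\delta\in(0,1/2]$,
$$\Omega(u)=O\big(\|u-\bar u\|^\delta\|\Phi(u)\|\big),\qquad \omega(u)=O\big(\|u-\bar u\|^\delta\|\Phi(u)\|^2\big). \tag{3}$$

Let $\Pi$ be the orthogonal projector onto $(\operatorname{im}\Phi'(\bar u))^\perp$. One calls $\Phi$ 2-regular at $\bar u$ in a direction $d$ if $\Phi'(\bar u)+\Pi\Phi''(\bar u)[d]$ is nonsingular. When this holds for some $d\in\ker\Phi'(\bar u)$, Newton iterates converge to $\bar u$ from an asymptotically dense star-like domain [4]. A star-like convergence domain for pNM was obtained in [7], where the result is interpreted as attraction to *critical* solutions in the sense of [8].

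Every isolated singular solution is critical, and we ask what attracts the iterates near such a solution when no null direction is 2-regular. We consider solutions of corank one, that is, with $\dim\ker\Phi'(\bar u)=1$.

Linear changes of unknowns and equations preserve the Newton method and the class (2), (3). We may therefore take $\bar u=0$, $u=(x,y)\in\mathbb R\times\mathbb R^{p-1}$, and $\Phi=(g,G)$, where $g$ is scalar, $g'(0)=0$ and $G'(0)=(0\;\,I)$. Then $x$ and $w=G(u)$ are local coordinates, and we write $g(u)=\psi(x,w)$.

**Definition 1** The solution has *multiplicity* $m$ if, after multiplication of $g$ by a nonzero constant,
$$\psi(x,0)=x^m+O(|x|^{m+1}). \tag{4}$$

We always use this normalization. For $m\ge3$,
$$g(u)=a(y)x+b(y)+O(\|u\|^3),\qquad G(u)=y+Q(x,y)+O(\|u\|^3), \tag{5}$$
where $a$ is a linear form, $b$ a quadratic form, and $Q$ a quadratic mapping. We call $(a,b,Q)$ the *quadratic part* of $\Phi$. Every triple occurs for every $m\ge3$: take $G=y+Q$ and $g=x^m+a(G)x+b(G)$. Moreover, 2-regularity in a direction $(d_1,d_2)$ means $a(d_2)\ne0$, so it fails on the null space.

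Wherever the expressions make sense, set
$$T(w)=Q\Big(\frac{b(w)}{a(w)},-w\Big),\qquad e_1=Q(1,0),\quad e_{j+1}=T(e_j),\quad a_j=a(e_j). \tag{6}$$
The mapping $T$ is homogeneous of degree two.

**Definition 2** The multiplicity $m$ is *admissible* if no power of two is congruent to $0$ or $-1$ modulo $m$. The quadratic part is *nondegenerate* if $a_1,\dots,a_s\neq0$, where $s=\lceil\log_2m\rceil$.

The admissible numbers are $6,7,10,12,14,15,18,\dots$. An even number is admissible unless it is a power of two. Every multiple of a prime congruent to $7$ modulo $8$ is admissible, so admissible numbers have natural density one.

An *attracting cycle* is a periodic orbit of the Newton iteration whose multipliers (the eigenvalues of the derivative of the return mapping) have modulus less than one. Its *basin* is the open set of starting points whose iterates converge to it. In Sect. 2 we prove the following.

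* For even admissible $m$ and all quadratic parts outside a closed null set, infinitely many attracting cycles accumulate at $\bar u$. Their basins fill asymptotically at least half of each ball in a sequence of balls shrinking to $\bar u$ (Theorem 1).
* For odd admissible $m$ and a nonempty open set of quadratic parts, such basins fill asymptotically the whole of the balls. Moreover, $\bar u$ has no star-like convergence set of positive measure (Theorem 2).

The higher-order terms of $\Phi$ are arbitrary, subject to (4).

The mechanism is as follows. A step that multiplies $x$ by $1-1/m$ is followed by many steps that hardly change $x$. Their orders of magnitude obey the doubling map modulo $m$. At certain distances from $\bar u$, this stretch ends with a step *away* from $\bar u$ that cancels the progress made, and the cancellation is stable.

The closest earlier work is that of Griewank and Osborne [5]. In what is here the case $m=3$, they found linear convergence, divergence from arbitrarily close starting points, and chaotic behavior. Thus loss of attraction as such is known, and the idea of following the relative step length by a scalar rational recurrence comes from their paper. Linear rates for other singular problems are given in [2], and Yamagishi [11] found Cantor families of superstable manifolds at multiple roots in two variables.

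For one polynomial in one variable, the number of attracting Newton cycles is bounded in terms of the degree [9, Theorem 8.6]. In two variables, Newhouse [10] and Buzzard [1] obtained mappings with infinitely many sinks by Baire category arguments. We are not aware of a published explicit polynomial system whose Newton iteration has this property. Section 3 gives one of degrees three and two, the next case after the pairs of quadrics studied in [6]. It also treats minimization and the Levenberg–Marquardt method.

As for notation, $\langle\alpha\rangle$ is the distance from $\alpha\in\mathbb R$ to $m\mathbb Z$, and $A\asymp B$ means that $A=O(B)$ and $B=O(A)$. Superscripts on the mappings $T$ and $R$ denote iterates. A set is star-like if it contains the segment joining each of its points to $\bar u$. Finally,
$$\theta=1-1/m,\qquad t_0=1/(m-1).$$

## 2 Attracting cycles near a critical solution

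Throughout this section $m$ is admissible, hence $m\ge6$, and the quadratic part is nondegenerate. Points are described by their coordinates $(x,w)$, and $(x^+,w^+)$ denotes the next pNM iterate. For the basic Newton method we also allow complex points, and the estimates are unchanged.

We begin with a single step. Put $\rho=|x|+\|w\|$ and $h=|x|^{m-1}+\|w\|$.

**Lemma 1** *Fix $c>0$. If $\rho>0$ is small enough and*
$$|mx^{m-1}+a(w)|\ge ch, \tag{7}$$
*then (2) has a unique solution, and $\xi=x^+-x$ satisfies*
$$\xi=\frac{b(w)-x^m+O\big(\rho^\delta(|x|^m+\|w\|^2)\big)}{mx^{m-1}+a(w)},\qquad w^+=Q(\xi,-w)+O\big(\rho^\delta(|\xi|+\|w\|)^2\big). \tag{8}$$

*Proof* Let $\phi=\|\Phi(u)\|$, so that $\|w\|\le\phi=O(|x|^m+\|w\|)$. Let $\xi$ be the first component of $v$, and $\zeta=G'(u)v$. The linear mapping $v\mapsto(\xi,\zeta)$ is $I+O(\rho)$, and (2) reads
$$(\psi+\psi_x\xi+\psi_w\zeta,\;w+\zeta)=\omega-\Omega v .$$
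By (3), the second block determines $\zeta=-w+O(\rho^\delta\phi)\xi+O(\rho^\delta\phi^2)$ uniquely. The first block then becomes
$$\big(\psi_x+O(\rho^\delta\phi)\big)\xi=\psi_ww-\psi+O(\rho^\delta\phi^2).$$
Taylor's formula and (4), (5) give
$$\psi_x=mx^{m-1}+a(w)+O(\rho h),\qquad \psi_ww-\psi=b(w)-x^m+O\big(\rho(|x|^m+\|w\|^2)\big).$$
With (7), this proves unique solvability and the first formula in (8).

That formula implies $\xi=O(\rho)$ and $\phi=O(|\xi|+\|w\|)$. Hence $v=(\xi,-w)+O(\rho^\delta(|\xi|+\|w\|))$, and $w+\zeta=O(\rho^\delta(|\xi|+\|w\|)^2)$. It remains to use $w^+=w+\zeta+Q(v)+O(\rho\|v\|^2)$. □

**Lemma 2** *Fix $c\in(0,1)$. Let $x\neq0$ be small, $\|w\|\le|x|^2/c$, and $|a(w)|\ge c\|w\|$. Set $W=a(w)x^{1-m}$.*

(a) *If $\|w\|\ge|x|^{m/2-1/4}$, then*
$$x^+=x+O(|x|^2),\qquad w^+=T(w)+O(|x|^\delta\|w\|^2).$$

(b) *If $\|w\|\le|x|^{m/2+1/4}$ and $|m+W|\ge c$, then, with $z=x/(m+W)$,*
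$$x^+=x-z+O(|x|^{1+\delta}),\qquad w^+=z^2\big(e_1+O(|x|^\delta)\big).$$

(c) *If $|x|^{(m+1-c)/2}\le\|w\|\le|x|^{(m-1+c)/2}$, then two steps lead to a point $(x',w')$ with*
$$x'/x=\theta+O(|x|^{c'}),\qquad w'/x'^2=t_0^2e_1+O(|x|^{c'}),\qquad c'=\min\{c,\delta\}.$$

*Proof* In (a), the term $a(w)$ dominates $mx^{m-1}$, so (7) holds with a suitable constant. Since $|x|^m\le|x|^{1/2}\|w\|^2$, we get $\xi=b(w)/a(w)+O(|x|^\delta\|w\|)$. The claim follows from (8).

In (b), $|m+W|\asymp1+|W|$. This gives (7) and $|z|\asymp|x|^m/h$. Since $h^2=O(|x|^{m+1/2})$, we have $\xi=-z(1+O(|x|^\delta))$ and $\|w\|=O(|x|^{1/2}|z|)$. Again the claim follows from (8).

In (c), $a(w)$ dominates $mx^{m-1}$ at the first step, and
$$\xi=O(\|w\|+|x|^m/\|w\|)=O(|x|^{(m-1+c)/2}).$$
Thus $w^+=O(|x|^{m-1+c})$. At the second step $mx^{m-1}$ dominates, so $\xi=-(x/m)(1+O(|x|^{c'}))$, and (8) gives the assertion. □

For frozen $x$, these rules resemble the singularly perturbed mappings $z\mapsto z^2+\lambda/z^2$ of [3]. Write $\|w\|=|x|^{2A}$. Then case (a) essentially replaces $A$ by $2A$, and case (b) with large $|W|$ replaces it by $m-2A$. We next set up notation for these exponents.

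For $\alpha$ near $1$, let $A_k=\langle2^k\alpha\rangle$. Call $k\ge1$ *short* if $2A_{k-1}\le m/2$, and *long* otherwise. Accordingly, $A_k=2A_{k-1}$ or $A_k=m-2A_{k-1}$. We use three more sequences:

* $n_0=1$, and $n_k=2n_{k-1}$ for short $k$, while $n_k=m-2n_{k-1}$ for long $k$;
* $S_k=(-1)^i$, where $i$ is the number of long indices in $\{1,\dots,k\}$;
* $j_k=k-k'$, where $k'$ is the last long index before $k$, or $0$ if there is none.

Directly from the definitions,
$$A_k=n_k+S_k2^k(\alpha-1),\qquad n_k\equiv S_k2^k \pmod m,\qquad \Big|2A_{k-1}-\frac m2\Big|=\frac m2-A_k\ge\frac{A_{k+1}}2 . \tag{9}$$

Consider first $\alpha=1$. Then $n_k=\langle2^k\rangle\ge1$, and $2^{j_k-1}\le n_{k-1}\le m/2$ gives $j_k\le s-1$. Let $r$ be the eventual period of $2^k$ modulo $m$. By admissibility, $n_k=1$ with $k\ge1$ occurs exactly when $m$ is odd and $r$ divides $k$. Such a $k$ is long and has $S_k=1$. Given a complex $t\ne0$, put $\tau_0=t$ and
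$$\tau_k=\begin{cases}\tau_{k-1}^2, & k\text{ short},\\ 1/(a_{j_k}\tau_{k-1}^2), & k\text{ long},\ n_k\ne1,\\ 1/(m-1+a_{j_k}\tau_{k-1}^2), & n_k=1.\end{cases} \tag{10}$$

*If $m$ is even*, set $\mathcal T=\mathbb C\setminus\{0\}$, $\Theta\equiv1$, and
$$\kappa(t)=\ln|t|+\gamma,\qquad \gamma=-\sum_{k\text{ long}}S_k2^{-k}\ln|a_{j_k}|. \tag{11}$$

*If $m$ is odd*, then $\tau_{ir}=R^i(t)$, where
$$R(t)=\frac1{m-1+\mu t^{-D}},\qquad D=2^r, \tag{12}$$
and $\mu$ is a Laurent monomial of odd total degree in $a_1,\dots,a_{s-1}$. In this case we assume from now on that $|\mu|>m+1$. Then $|R(t)|\le|t|/(|\mu|-m+1)\le|t|/2$ for $|t|\le1$. Let $\mathcal T$ be the open set of $t\neq0$ such that $R^i(t)\notin\{-1,\infty\}$ for all $i\ge1$ and $R^i(t)\to0$. It contains all $t$ with $0<|t|\le1$. On $\mathcal T$ define
$$\kappa(t)=\ln|t|-\sum_{i\ge0}\frac{\ln|\mu+(m-1)(R^i(t))^D|}{D^{i+1}},\qquad \Theta(t)=\prod_{i\ge1}\frac1{1+R^i(t)}. \tag{13}$$
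We have $\kappa(R(t))=D\kappa(t)$. Together with the behavior near $0$, this shows that $\kappa<0$, and that on $\mathcal T\cap\mathbb R$ the function $\kappa$ is analytic and nowhere locally constant.

The set $\mathcal T$ contains almost every $t>0$. This is clear if $\mu>0$. If $\mu<0$, the positive $t$ with $1\le|R(t)|\le\infty$ form a compact interval. On it, $|R|$ has two monotone branches, with $|d\ln|R|/d\ln t|\ge D(m-2)>2$. So only a null set of orbits of $|R|$ stays in this interval. In addition, only countably many $t$ are mapped to $-1$ or $\infty$ by an iterate of $R$.

For either parity, the sequence $S_k2^{-k}\ln|\tau_k|$ has increments $O(2^{-k})$ and limit $\kappa(t)$. Therefore
$$\ln|\tau_k|=S_k2^k\kappa(t)+O(1), \tag{14}$$
uniformly in $k$ and on compact subsets of $\mathcal T$.

Now fix a residue class $\mathcal K$ modulo $r$. For $l\in\mathbb Z$, the residue $c_l$ of $2^{K+l}$ modulo $m$ is the same for all large $K\in\mathcal K$. Let $\Sigma=\mathbb R\setminus\{0\}$ for even $m$, and $\Sigma=(0,\infty)$ for odd $m$. For $\sigma\in\Sigma$ put
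$$B_l(\sigma)=\langle c_l+2^l\sigma\rangle .$$
This equals $A_{K+l}$ for $\alpha=1+2^{-K}\sigma$ and large $K\in\mathcal K$. By admissibility, $B_l(\sigma)>1$ for all sufficiently negative $l$, locally uniformly in $\sigma$. Let $l(\sigma)$ be the least $l$ with $B_l(\sigma)\le1$, if there is one.

**Definition 3** A number $\sigma\in\Sigma$ is *regular* for $\mathcal K$ if $l(\sigma)$ exists and $B_{l(\sigma)}(\sigma)<1$. An integer $\sigma_*\in\Sigma$ is a *gate* for $\mathcal K$ if
$$\nu:=|\sigma_*|\le m-1,\qquad c_0+\sigma_*\equiv\operatorname{sgn}\sigma_*\pmod m,\qquad l(\sigma_*)=0 .$$
The *index* $j_*$ of the gate is the value of $j_K$ for $\alpha=1+2^{-K}\sigma_*$, which is the same for all large $K\in\mathcal K$.

**Lemma 3** *For every $\mathcal K$, the regular numbers form an open subset of full measure in $\Sigma$, on which $l(\cdot)$ is locally constant. For each sign occurring in $\Sigma$, some class $\mathcal K$ has a gate of that sign.*

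*Proof* Locally, regularity amounts to finitely many strict inequalities. Almost every orbit of the doubling map is dense in $\mathbb R/m\mathbb Z$, and only countably many $\sigma$ satisfy $B_l(\sigma)=1$ for some $l$. This proves the first assertion.

Given a sign $\varsigma$, let $\varrho_l\in\{1,\dots,m-1\}$ be the residue of $-\varsigma c_l$. Then $\varrho_l\ge2$, by parity for even $m$ and by admissibility for odd $m$. Choose $\mathcal K$ so that $\varrho_0$ is the smallest of these residues. Minimality gives $\varrho_0<m/2$ and $\varrho_{-1}=(\varrho_0+m)/2$.

Take $\nu=\varrho_0+1$ and $\sigma_*=\varsigma\nu$. Then $c_0+\sigma_*\equiv\varsigma$, and $B_l(\sigma_*)=\langle\varrho_l-2^l\nu\rangle$. For $l=-1$ the number $\varrho_l-2^l\nu$ equals $(m-1)/2$. For $l\le-2$ it is at least $(3\varrho_0-1)/4>1$ and less than $m-1$. Hence $l(\sigma_*)=0$. □

Let $e$ be a vector with $a(T^i(e))\ne0$ for $i=0,\dots,s-2$. We say that $t$ *represents* $e$ if
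$$a_{s-1}t^{2^{s-1}}=\pm a(T^{s-2}(e)).$$
In particular, $t$ represents $t^2e_1$.

The next lemma follows the iterates for about $K$ steps. The starting point $(x,w)=(x,x^2e)$ depends on $K$, with $x\to0$. Limits are taken as $K\to\infty$ along $\mathcal K$ or a subsequence of it, and $\epsilon_K=\exp(-K^2)$.

**Lemma 4** (a) *Suppose that $e\to\bar e$, that $\bar t\in\mathcal T$ represents $\bar e$, and that $2^K\kappa(\bar t)/\ln|x|$ tends to a regular $\sigma$. Then, for large $K$, the first $K+l(\sigma)$ steps are well defined and lead to $(x',w')$ with*
$$x'/x\to\theta\,\Theta(\bar t),\qquad w'/x'^2=t_0^2e_1+o(\epsilon_K).$$

(b) *Let $\sigma_*$ be a gate with $\sigma_*\kappa(t_0)<0$. Then $\nu\equiv m-1\pmod 2$, and there are real numbers $C_K$, of the same sign as $a_{j_*}$, with $\ln|C_K|=2^K|\kappa(t_0)|+O(1)$ and the following property. If $e=t_0^2e_1+O(\epsilon_K)$ and $-C_Kx^\nu\to V\in\mathbb C\setminus\{0,m-1,m\}$, then, for large $K$, the first $K$ steps are well defined and lead to $(x',w')$ with*
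$$\frac{x'}x\to\Theta(t_0)\frac{V-m+1}{V-m},\qquad \frac{w'}{x'^2}\to t(V)^2e_1,\qquad t(V):=\frac1{m-1-V}.$$

*In both cases all these iterates satisfy $\|u\|\asymp|x|$.*

*Proof* In case (a), choose $t\to\bar t$ representing $e$. In case (b), take $t=t_0$ and $\sigma=\sigma_*$. In both cases $2^K\kappa(t)/\ln|x|\to\sigma$, so $-\ln|x|\asymp2^K$. We use the sequences $A_k,n_k,S_k,j_k$ belonging to $\alpha=1+2^{-K}\sigma$, and put $k_*=K+l(\sigma)$.

Fix $l_0$ with $2^{-l_0}|\sigma|<1/8$ and $k_0:=K-l_0<k_*-2$. By the last relation in (9), applied with $\alpha=1$, the indices $k\le k_0$ are short or long exactly as for $\alpha=1$. Call $k$ *resonant* if $1\le k\le k_0$ and $n_k=1$. For such $k$ we have $A_k>1$. For all other $k$ with $1\le k<k_*$ we have $A_k\ge1+c$, with $c>0$ independent of $K$. As before, $j_k\le s-1$ for $k\le k_*$, and the $n_k$ are bounded by (9).

We construct reference points. Define $\tau_k$ by (10) for $k\le k_0$. For $k_0<k<k_*$, use the first line of (10) when $k$ is short and the second whenever $k$ is long. Since $k_*-k_0$ is fixed, (14) remains valid. Put $X_0=x$, $X_k=X_{k-1}/(1+\tau_k)$ for resonant $k$, and $X_k=X_{k-1}$ otherwise. The reference points are
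$$(X_k,Y_k),\qquad Y_k=\tau_k^2X_k^{2n_k}e_{j_{k+1}},\qquad 0\le k<k_*,$$
except that in case (a) we take $Y_k=T^k(w)$ for $k\le s-2$. Note that $1,\dots,s-2$ are short, while $s-1$ is long and not resonant.

We have $|X_k|\asymp|x|$, $X_{k_0}/(x\Theta(t))\to1$, $Y_k=O(|x|^2)$, and $|a(Y_k)|\asymp\|Y_k\|$. By (9) and (14),
$$\|Y_k\|=|x|^{2A_k+o(1)}\quad\text{uniformly in }k<k_*. \tag{15}$$

Let $k_1=k_*-2$ in case (a), and $k_1=K-1$ in case (b). For $k\le k_1$ we have $A_{k+1}\ge1$, so (9) gives $|2A_{k-1}-m/2|\ge1/2$. By (15), the point $(X_{k-1},Y_{k-1})$ lies well inside the range of Lemma 2(a) if $k$ is short, and of Lemma 2(b) if $k$ is long. Consider the corresponding model mappings
$$(x,w)\mapsto(x,T(w)),\qquad (x,w)\mapsto(x-z,z^2e_1).$$
They act on the reference points as follows.

* If $k$ is short, the first mapping takes $(X_{k-1},Y_{k-1})$ exactly to $(X_k,Y_k)$.
* If $k$ is resonant, the second mapping does so exactly. Here $W=a_{j_k}\tau_{k-1}^2$ stays away from $0$, $1-m$ and $-m$, because $t$ stays in a compact subset of $\mathcal T$.
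* If $k$ is long and not resonant, then $|W|=|x|^{1-A_k+o(1)}\ge|x|^{-c/2}$. The second mapping gives $(X_k,Y_k)$ with relative error $O(|x|^{c/2})$ in each of the two components. For $k=s-1$ in case (a), this uses that $t$ represents $e$.

At these points both model mappings multiply small relative errors by at most a constant. For the first, this follows from homogeneity, since $T$ is smooth and nonzero in the directions involved. For the second, it follows from the boundedness of $W/(m+W)$ and $W/(m-1+W)$.

Lemma 2 adds a relative error $O(|x|^\delta)$ at each step. By induction on $k\le k_1$, the $k$th iterate is therefore well defined and agrees with $(X_k,Y_k)$ up to a relative error of at most
$$C^{k+1}\big(\epsilon_K+|x|^\delta+|x|^{c/2}\big),$$
with $C$ independent of $K$. This tends to zero, since $k\le K+O(1)$ and $-\ln|x|\asymp2^K$.

The index $k_*$ is long, because $A_{k_*-1}>1\ge A_{k_*}$. In case (a), (9) then gives $|2A_{k_*-2}-m/2|=A_{k_*}/2<1/2$. So Lemma 2(c) applies to the iterate number $k_*-2$. Every positive power of $|x|$ is $o(\epsilon_K)$, and (a) follows.

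In case (b), (9) gives $1=A_K=n_K+S_K\sigma_*\equiv S_K\operatorname{sgn}\sigma_*\pmod m$. Hence $S_K=\operatorname{sgn}\sigma_*$ and $n_K=1-\nu$, that is, $2n_{K-1}+1-m=\nu$. This proves the parity statement. At the iterate number $K-1$,
$$W=(1+o(1))\,C_Kx^\nu,\qquad C_K:=a_{j_*}\tau_{K-1}^2\Theta(t_0)^\nu .$$
The number $C_K$ does not depend on the starting point. It has the stated sign, and its size follows from (14), since $S_{K-1}=\operatorname{sgn}\kappa(t_0)$. Finally, $W\to-V$, and Lemma 2(b) describes the last step. □

Applying part (b) and then part (a) multiplies $x$, in the limit, by $q(V)$, and replaces $V$ by $f(V)$, where
$$q(V)=\theta\,\frac{V-m+1}{V-m}\,\Theta(t_0)\,\Theta(t(V)),\qquad f(V)=Vq(V)^\nu . \tag{16}$$
Part (a) is applicable here when $t(V)\in\mathcal T$ and the number
$$\sigma(V)=\sigma_*\,\kappa(t(V))/\kappa(t_0) \tag{17}$$
is regular.

**Lemma 5** *Let $1\le\nu\le m-1$. If $m$ is odd, let $|\mu|$ be large enough. Then $f$ maps $(m,\infty)$ into itself, and all orbits in this interval converge to a fixed point $V_*$ with $q(V_*)=1$ and $|f'(V_*)|<1$. For even $m$,*
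$$V_*=2m-1,\qquad f'(V_*)=1-\frac{\nu(2m-1)}{m(m-1)} . \tag{18}$$
*For odd $m$, these are the limiting values as $|\mu|\to\infty$.*

*Proof* Suppose first that $\Theta\equiv1$. Then (18) is a direct computation. On $(m,\infty)$ the function $q$ decreases from $\infty$ to $\theta$, and $\ln q(V)=\lambda$ is equivalent to
$$V=U(\lambda):=m\,\frac{1-\theta^2\exp(-\lambda)}{1-\theta\exp(-\lambda)} .$$
For $0<\lambda<-\ln\theta$,
$$\ln\frac{U(-\lambda)}{U(\lambda)}=\sum_{i\ge1}\frac{\theta^i-\theta^{2i}}i\,2\sinh(i\lambda)\ge\frac{2\lambda\theta}{1-\theta^2}=\frac{2m(m-1)}{2m-1}\lambda>\nu\lambda .$$
So both numbers $f(U(\pm\lambda))=U(\pm\lambda)\exp(\pm\nu\lambda)$ lie strictly between $U(\lambda)$ and $U(-\lambda)$. For $\lambda\ge-\ln\theta$ we have $f(U(\lambda))>U(\lambda)$.

It follows that $f>m$, and that $|\ln q|$ strictly decreases along every orbit until it reaches $V_*$. Since $f\to\infty$ at both ends of $(m,\infty)$, we have $\inf f>m$. Also $f(V)/V\to\theta^\nu<1$ as $V\to\infty$. Thus every orbit is relatively compact in $(m,\infty)$, and hence converges to $V_*$.

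For odd $m$, $\Theta=1+O(1/|\mu|)$ uniformly on the complex unit disc. So $f$ differs from the function just studied by a factor tending to one, uniformly on $(m,\infty)$ and in $C^1$ near $2m-1$. For large $|\mu|$ it still maps $(m,\infty)$ into itself, and every orbit visits a fixed compact interval. A fixed iterate takes that interval into a neighborhood of $2m-1$ that $f$ contracts into itself. □

We can now state the main results.

**Theorem 1** *Let $m$ be even and not a power of two. There is a closed null set $\mathcal C_m\subset\mathbb R$ with the following property. Let $\Phi$ be analytic near a solution $\bar u$ of corank one and multiplicity $m$. Assume that its quadratic part is nondegenerate and that $\gamma$ in (11) does not belong to $\mathcal C_m$. Then there are a class $\mathcal K$, a gate $\sigma_*=\pm\nu$ and an integer $l$ such that the following holds.*

(a) *For every large $K\in\mathcal K$, the Newton method has an attracting cycle $\Gamma_K$ of minimal period $2K+l$, whose points satisfy*
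$$\ln\|u-\bar u\|=-2^K|\kappa(t_0)|/\nu+O(1).$$
*As $K\to\infty$, one multiplier tends to $f'(V_*)$ and the others tend to zero.*

(b) *There are radii $\Delta_K\to0$ such that the basin of $\Gamma_K$ occupies at least a fraction $1/2-o(1)$ of the ball of radius $\Delta_K$ around $\bar u$.*

*The assumptions hold for all quadratic parts outside a closed null set.*

**Theorem 2** *Let $m$ be odd and admissible, and let $\sigma_*$ be a gate of index $j_*$ for a class $\mathcal K$. There are $\mu_0>0$ and an open subset $\mathcal M$ of full measure in $\{\mu\in\mathbb R:|\mu|>\mu_0\}$ with the following property. Let $\Phi$ be analytic near a solution $\bar u$ of corank one and multiplicity $m$. Assume that its quadratic part is nondegenerate, $a_{j_*}<0$, and $\mu\in\mathcal M$.*

(a) *For every large $K\in\mathcal K$, the Newton method has two attracting cycles $\Gamma_K^\pm$ as in Theorem 1(a).*

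(b) *There are radii $\Delta_K\to0$ such that their basins together occupy a fraction $1-o(1)$ of the ball of radius $\Delta_K$ around $\bar u$.*

(c) *Every star-like set from which the Newton method converges to $\bar u$ has measure zero.*

*The assumptions hold for a nonempty open set of quadratic parts.*

*Proof of Theorems 1 and 2* We first choose the parameters so that $\sigma(V_*)$ is regular.

For even $m$, fix a gate of each sign by Lemma 3. If $\gamma\ne\ln(m-1)$, use the one with $\sigma_*\kappa(t_0)<0$. Since $t(V_*)=-1/m$,
$$\sigma(V_*)=\sigma_*\frac{\gamma-\ln m}{\gamma-\ln(m-1)} . \tag{19}$$
Let $\mathcal C_m$ consist of $\ln(m-1)$ and all $\gamma$ for which this number is not regular. By Lemma 3, it is closed and null.

For odd $m$, (13) and the implicit function theorem show that $\sigma(V_*)$ is analytic in $\mu$ for $|\mu|>\mu_0$, if $\mu_0$ is large. As $|\mu|\to\infty$,
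$$\kappa(t(V_*))-\kappa(t_0)\to\ln\theta\ne0,\qquad \kappa(t_0)\to-\infty .$$
So $\sigma(V_*)$ tends to $\sigma_*$ without being equal to it, and is nonconstant on each half-line. Let $\mathcal M$ be the set where it is regular.

Next we check the statements on quadratic parts. Let $w_1$ be the first component of $w$. The choice $a(w)=\lambda w_1$, $b(w)=\lambda w_1^2$, $Q(x,y)=(x^2,0,\dots,0)$ with $\lambda\neq0$ gives $a_j=\lambda$ for all $j$. Hence degenerate quadratic parts form a proper algebraic set. For odd $m$, this choice with $\lambda<0$ realizes every negative $\mu$, and the assumptions of Theorem 2 are open conditions.

For even $m$, replacing $(a,b)$ by $(\lambda a,\lambda b)$ multiplies every $a_j$ by $\lambda$. This changes $\gamma$ by a nonzero multiple of $\ln|\lambda|$, because the coefficients in (11) alternate in sign and strictly decrease in modulus. By Fubini's theorem, $\gamma\in\mathcal C_m$ only on a null set of quadratic parts. Its union with the degenerate ones is closed.

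We turn to assertion (a). Define a real $x_K$ by $-C_Kx_K^\nu=V_*$. For even $m$ there is one solution, since $\nu$ is odd. For odd $m$ there are two opposite solutions, since $\nu$ is even and $C_K<0$, and the argument below applies to each. Introduce coordinates $(\chi,E)$ by
$$x=x_K\chi,\qquad w=x^2(t_0^2e_1+\epsilon_KE).$$
Put $l=l(\sigma(V_*))$, and let $F_K$ be the mapping given by $2K+l$ Newton steps in these coordinates.

Choose $\epsilon>0$ so small that two conditions hold for all complex $\chi$ with $|\chi-1|\le2\epsilon$. First, $\sigma(V_*\chi^\nu)$ is defined and regular, with the same $l$. Second, the derivative of $\chi q(V_*\chi^\nu)$ has modulus less than one; at $\chi=1$ this derivative equals $f'(V_*)$.

Apply Lemma 4(b) and then Lemma 4(a) to arbitrary convergent sequences of points $(\chi,E)$. By compactness, $F_K$ is defined for large $K$ on the complex set $|\chi-1|\le2\epsilon$, $\|E\|\le2$, and
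$$F_K(\chi,E)\to\big(\chi q(V_*\chi^\nu),\,0\big) \tag{20}$$
uniformly there. The $F_K$ are holomorphic, so their derivatives converge uniformly on
$$P=\{(\chi,E):|\chi-1|\le\epsilon,\ \|E\|\le1\}.$$
For large $K$, therefore, $F_K$ is a contraction of $P$ into its interior. It preserves real points, so its fixed point is real. This fixed point gives an attracting cycle whose basin contains $P$, and (20) gives the limits of the multipliers.

All points of the cycle have norm of order $|x_K|$, which is the stated estimate. Of the $2K+l$ successive iterates, only the intermediate point in Lemma 2(c) has $w=o(|x|^{m-1})$. Hence the period is minimal. The sign of $x$ is constant along the cycle, so for odd $m$ the two cycles are distinct.

For (b), consider starting points $u^0=|x_K|d$ with fixed $d=(d_1,d_2)$. For almost all $d$,
$$a(T^i(d_2))\ne0\quad(0\le i\le s-1),\qquad \pi(d):=d_1+b(d_2)/a(d_2)\ne0 .$$
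Indeed, these conditions fail only on an algebraic set, and the first of them holds for $d_2=e_1$. By Lemma 1, the first iterate satisfies
$$x^1/|x_K|\to\pi(d),\qquad w^1/(x^1)^2\to T(d_2)/\pi(d)^2 .$$
The last vector is represented by a number $t_d>0$. It is constant along rays, and for fixed $d_2$ it is proportional to $1/|\pi(d)|$. By Fubini's theorem and the properties of $\mathcal T$ and $\kappa$, for almost all $d$ we have $t_d\in\mathcal T$ and $\sigma_*\kappa(t_d)/\kappa(t_0)$ is regular.

Lemma 4(a) then leads to an iterate with $E=o(1)$ and
$$-C_Kx^\nu\to V_0(d):=V_*\big(\theta\,\Theta(t_d)\,\pi(d)\operatorname{sgn}x_K\big)^\nu ,$$
where the right-hand side does not depend on $K$. Suppose that $V_0(d)>m$, and put $V_{i+1}=f(V_i)$.

The functions $f$ and $\sigma(\cdot)$ are analytic and nonconstant on $(m,\infty)$, and $V_0$ is positively homogeneous of degree $\nu$. So for almost all such $d$, every $\sigma(V_i)$ is regular. By Lemma 5, $V_i\to V_*$. A finite number of applications of Lemma 4, independent of $K$, thus brings the iterates into the set $P$ belonging to $x_K$ or, for odd $m$, to one of $\pm x_K$. We have proved:

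$(*)$ *For almost every $d$ with $V_0(d)>m$, and all large $K\in\mathcal K$, the point $|x_K|d$ lies in the basin of $\Gamma_K$ (respectively, of one of $\Gamma_K^\pm$).*

The function $V_0$ is nonzero almost everywhere. It is odd in $d$ for even $m$, and positive for odd $m$. Hence, as $\Lambda\to\infty$, the set $\{V_0>m\}$ occupies a fraction of the ball of radius $\Lambda$ that tends to $1/2$ or to $1$, respectively. This holds for the ball of any norm, so the initial linear change of coordinates is harmless. By $(*)$ and Fatou's lemma, (b) follows with $\Delta_K=\Lambda_K|x_K|$, where $\Lambda_K\to\infty$ slowly enough.

Finally, for odd $m$, $(*)$ shows that almost every ray from $\bar u$ contains points arbitrarily close to $\bar u$ whose iterates converge to one of the cycles. A star-like convergence set meets such a ray only at $\bar u$. This proves Theorem 2(c). □

*Remark 1* Assertions (b) concern a sequence of radii. We do not determine the fraction captured at all small radii, nor whether the whole set of points converging to $\bar u$ is null under the assumptions of Theorem 2. Nothing is asserted for multiplicities that are not admissible.

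## 3 Applications to some specific problems and algorithms

### 3.1 Polynomial systems

*Example 1* Let
$$\Phi(x,y)=\big((x+y)(y+x^2)-y^3,\;\;y+x^2\big).$$
On the parabola $y=-x^2$ the first component equals $x^6$. So the origin is the only solution, and $m=6$. Here $a(y)=y$, $b(y)=y^2$ and $Q=x^2$. Thus all $a_j=1$, $\gamma=0$, and $\kappa(t_0)=-\ln5$.

Let $\mathcal K$ be the even integers. Then $c_l=4$ for even $l$ and $c_l=2$ for odd $l$, and Lemma 3 gives the gate $\sigma_*=3$. By (19), $\sigma(V_*)=3\ln6/\ln5=3.3398\ldots$. For this number $B_l>3/2$ when $l\le-3$, and the next values are, to two decimals:

| $l$ | $-2$ | $-1$ | $0$ | $1$ | $2$ |
|---|---|---|---|---|---|
| $B_l$ | 1.17 | 2.33 | 1.34 | 2.68 | 0.64 |

So it is regular, with $l=2$. Also $C_K=5^{2^K}$ and $V_*=11$.

For every large even $K$, the Newton method therefore has an attracting cycle of period $2K+2$ through a point with
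$$x=-(1+o(1))\big(11\cdot5^{-2^K}\big)^{1/3}.$$
Its multipliers tend to $-1/10$ and $0$.

The example also has a consequence for systems without singular solutions.

**Corollary 1** *For every $N$ there is a nonempty open set of real systems of one cubic and one quadratic equation in two unknowns, all of whose solutions are nonsingular, for which the Newton method has at least $N$ attracting cycles of period greater than one.*

*Proof* Take $N$ of the cycles in Example 1. The Jacobian is nonsingular along them, and they are attracting, so they persist under small changes of the coefficients. The systems with only nonsingular solutions contain an open dense set. □

Thus the one-variable bound in terms of the degree has no analogue in two variables.

### 3.2 Unconstrained minimization

*Example 2* For $0<\lambda<2$, consider
$$\text{minimize}\quad \varphi(x,y)=\tfrac12(y+x^2)^2-\tfrac\lambda3(y+x^2)^3+\tfrac14(y+x^2)^4+\tfrac18x^8 .$$
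For $\Phi=\varphi'$ we have
$$G=(y+x^2)-\lambda(y+x^2)^2+(y+x^2)^3,\qquad g=x^7+2xG .$$
So $\varphi$ is coercive, and its only stationary point is the global minimizer $0$, where $m=7$.

Here $a(y)=2y$, $b=0$ and $Q=x^2-\lambda y^2$. This gives $a_1=2$, $a_2=-2\lambda$ and $a_3=-2\lambda^3$. For $m=7$, recursion (10) yields $R(t)=1/(6+a_1a_2^{-2}t^{-8})$, so $\mu=1/(2\lambda^2)$.

Let $\mathcal K$ be the class of $1$ modulo $3$, so that $c_0=2$, and take $\sigma_*=6$. Then
$$B_{-3}=11/4,\qquad B_{-2}=3/2,\qquad B_{-1}=3,\qquad B_0=1,$$
and $c_l+6\cdot2^l\in(1,5)$ for $l\le-3$. Hence $\sigma_*$ is a gate. The index $K-2$ is long and $K-1$ is short, so $j_*=2$ and $a_{j_*}<0$.

Theorem 2 therefore applies for almost every sufficiently small $\lambda>0$. For these $\lambda$, the fraction of starting points from which the Newton method converges to the minimizer tends to zero along a sequence of balls shrinking to it.

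### 3.3 Perturbed Newton and Levenberg–Marquardt methods

The perturbations in (2) need not be continuous, so we replace convergence to a cycle by a weaker notion. Say that a sequence is *trapped at level $K$* if from some iteration on it satisfies $C^{-1}|x_K|\le\|u^k-\bar u\|\le C|x_K|$, where $C$ is a suitable constant independent of $K$.

**Corollary 2** *Let the assumptions of Theorem 1 or Theorem 2 hold. Consider either a pNM satisfying (3), or the Levenberg–Marquardt method*
$$\big(\Phi'(u^k)^{\mathsf T}\Phi'(u^k)+\|\Phi(u^k)\|^\beta I\big)v=-\Phi'(u^k)^{\mathsf T}\Phi(u^k),\qquad\beta>2 .$$
*Then assertion (b) of the respective theorem holds with the basins replaced by an open set of starting points whose iterates are trapped at level $K$. Under the assumptions of Theorem 2, assertion (c) holds as well.*

*Proof* Lemmas 1, 2 and 4 were proved for pNM. So (20) holds uniformly on real points, and $F_K$ maps the real part of $P$ into itself. Iterates that enter $P$ are therefore trapped.

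The proof of $(*)$ is unchanged, and it applies equally to $|x_K|d^K$ for any sequence $d^K\to d$. Hence $|x_K|d$ is an interior point of the set of trapped starting points for large $K$. Assertions (b) and (c) follow as before.

For the Levenberg–Marquardt method we use the embedding from [7, Sect. 3.1]. Put $\omega\equiv0$. Put $\Omega(u)=\|\Phi(u)\|^\beta(\Phi'(u)^{-1})^{\mathsf T}$ wherever $\Phi(u)\neq0$, the inverse exists and
$$\|\Phi'(u)^{-1}\|\le\|\Phi(u)\|^{-\beta/2}, \tag{21}$$
and put $\Omega(u)=0$ elsewhere. Then $\Omega(u)=O(\|\Phi(u)\|^{\beta/2})$, so (3) holds. Wherever (21) holds, this pNM step is the Levenberg–Marquardt step.

Every iterate considered above satisfies (7), with a constant independent of $K$. At such points $\|\Phi'(u)^{-1}\|=O(1/|\psi_x|)=O(1/\|\Phi(u)\|)$. Since $\beta>2$, this implies (21) for large $K$. □

The exponent $\beta=2$ and the LP-Newton method, both treated in [7] under 2-regularity, lead to perturbations larger than (3) allows. They are not covered here.

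## References

1. Buzzard, G.T.: Infinitely many periodic attractors for holomorphic maps of 2 variables. Ann. Math. **145**, 389–417 (1997)
2. Decker, D.W., Keller, H.B., Kelley, C.T.: Convergence rates for Newton's method at singular points. SIAM J. Numer. Anal. **20**, 296–314 (1983)
3. Devaney, R.L., Garijo, A.: Julia sets converging to the unit disk. Proc. Am. Math. Soc. **136**, 981–988 (2008)
4. Griewank, A.: Starlike domains of convergence for Newton's method at singularities. Numer. Math. **35**, 95–111 (1980)
5. Griewank, A., Osborne, M.R.: Analysis of Newton's method at irregular singularities. SIAM J. Numer. Anal. **20**, 747–773 (1983)
6. Hubbard, J.H., Papadopol, P.: Newton's method applied to two quadratic equations in $\mathbb C^2$ viewed as a global dynamical system. Mem. Am. Math. Soc. **191**(891) (2008)
7. Izmailov, A.F., Kurennoy, A.S., Solodov, M.V.: Critical solutions of nonlinear equations: local attraction for Newton-type methods. Math. Program. **167**, 355–379 (2018)
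8. Izmailov, A.F., Kurennoy, A.S., Solodov, M.V.: Critical solutions of nonlinear equations: stability issues. Math. Program. **168**, 475–507 (2018)
9. Milnor, J.: Dynamics in One Complex Variable, 3rd edn. Princeton University Press, Princeton (2006)
10. Newhouse, S.E.: Diffeomorphisms with infinitely many sinks. Topology **13**, 9–18 (1974)
11. Yamagishi, Y.: On the local convergence of Newton's method to a multiple root. J. Math. Soc. Jpn. **55**, 897–908 (2003)
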